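# Exact capacitated assortment and price optimization with disjoint consideration sets and few distinct weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacitated assortment and price optimization for logit customers with disjoint consideration sets can be solved efficiently and exactly when all products have the same weight. We study how far this extends to $d$ distinct weights, with all numbers encoded in binary. With one customer segment, the problem is fixed-parameter tractable in $d$. We prove that with two segments it is W[1]-hard, even when prices are fixed. With five segments, the linear dependence on $d$ in the exponent of dynamic programming is optimal, unless Subset Sum can be solved in time subexponential in the number of items.

*Keywords:* Assortment optimization; Price optimization; Multinomial logit model; Disjoint consideration set; Parameterized complexity

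## 1. Introduction and related literature

Many retailers serve several groups of customers from one limited display area, and their products come in only a few sizes. For example, an appliance store may choose among hundreds of refrigerators and washers, all built to a handful of standard footprints. A customer who needs a refrigerator does not consider a washer, so the two categories compete only for floor space. Choosing the products and their prices to maximize revenue in this situation is the Capacitated Assortment and Price Optimization Problem (CAPOP) for customers with disjoint consideration sets.

Chen and Jiang [3] introduce this problem under the multinomial logit model with disjoint consideration sets, or the MNLD model. They prove that it is NP-hard and develop an approximation scheme based on dynamic programming, which is exact when the product weights are identical. Désir et al. [4] show that arbitrary weights make even one segment NP-hard. When segments may share products, two segments without a capacity constraint suffice for NP-hardness of assortment optimization [14] and of discrete pricing [16]. These reductions need either many distinct weights or overlapping consideration sets. With few distinct weights there is reason for optimism, because Fellows et al. [7] and Etscheid et al. [6] show that Subset Sum and the knapsack problem are fixed-parameter tractable in the number of distinct weights. Recently, Herrmann [10] has shown that integer quadratic programming is W[1]-hard in the number of variables. That reduction uses many linear constraints and a separable concave objective, whereas we have one capacity constraint and a constant number of ratios.

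In this paper, we ask how far the exact result of [3] extends from one weight to $d$ distinct weights. To our knowledge, this question has not been studied. Standard arguments solve an instance $I$ in time $|I|^{O(d)}$, and in time $f(d)|I|^{O(1)}$ if it has one segment. Our lower bounds come from the $k$-SUM problem. They use neither the conjectured exponent $\lceil k/2\rceil$ for $k$-SUM nor the exponential time hypothesis (ETH), both of which have recently been reported to fail; see [2,12].

Our contributions are as follows. All of them concern exact optimization with numbers encoded in binary, and all hold with one price level per product. (a) We reduce $k$-SUM to the CAPOP with two segments and $O(k\log k)$ distinct weights, so two segments already make the problem W[1]-hard in $d$. (b) With five segments, $13k+12$ distinct weights suffice. (c) Consequently, the exponent of $|I|$ cannot be $o(d)$ for five segments, or $o(d/\log d)$ for two, unless Subset Sum can be solved in time subexponential in the number of items. (d) If identical products are listed once with a binary multiplicity, the problem is NP-hard with four segments and eleven distinct products.

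## 2. Modeling framework

We use the model of [3]. The products $1,\dots,n$ are partitioned into consideration sets $N_1,\dots,N_L$, and a customer belongs to segment $l$ with probability $\alpha^l$. Product $i$ has a positive integer weight $w_i$ and $m$ price levels. At level $j$, its price is $p_{ij}$ and its utility is $v_{ij}$. Let $S_{ij}\in\{0,1\}$ indicate that product $i$ is offered at level $j$, where $\sum_jS_{ij}\le1$. For a capacity $c$, the CAPOP is

$$
z^*=\max\Big\{\sum_{l=1}^L\alpha^lR_l(S):\ \sum_{i,j}w_iS_{ij}\le c\Big\},\qquad
R_l(S)=\frac{\sum_{i\in N_l}\sum_jp_{ij}v_{ij}S_{ij}}{1+\sum_{i\in N_l}\sum_jv_{ij}S_{ij}}. \tag{1}
$$

All data are rational. We write $|I|$ for the encoding length and $d$ for the number of distinct weights. The decision version asks whether $z^*$ is at least a given number. A problem is *fixed-parameter tractable* in $d$ if it can be solved in time $f(d)|I|^{O(1)}$ for a computable function $f$. A W[1]-hard problem has no such algorithm unless FPT = W[1].

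The following upper bounds are routine consequences of earlier work and serve as our benchmark.

**Lemma 1.** *The CAPOP under the MNLD model can be solved in time $(n+1)^{2d}|I|^{O(1)}$. When $L=1$, it is fixed-parameter tractable in $d$.*

**Proof.** As in [3,9], $R_l(S)\ge\lambda$ holds if and only if $\sum_{i\in N_l}\sum_jv_{ij}(p_{ij}-\lambda)S_{ij}\ge\lambda$. Distinct values of $R_l$ differ by at least $2^{-\mathrm{poly}(|I|)}$. By bisection, maximizing $R_l$ therefore reduces to polynomially many linear problems, in which product $i$ has profit $\max_jv_{ij}(p_{ij}-\lambda)$.

When $L=1$, these are knapsack problems with $d$ distinct weights, which are fixed-parameter tractable [6, Theorem 7].

In general, prescribe how many products of each weight a segment offers. The linear problems are then solved by sorting. There are at most $(n+1)^d$ vectors of counts, and we run the dynamic program over the segments with these vectors as states and actions. ∎

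From now on $m=1$, and we drop the price index. We regard an assortment as a set $S$, put $S_l=S\cap N_l$, and write $w(S)=\sum_{i\in S}w_i$, and likewise for other product data.

## 3. Reduction approach

It may appear that a segment is no harder than a knapsack problem, because its revenue can be linearized as in Lemma 1. However, the multiplier $\lambda$ depends on the capacity that the segment receives. When segments compete for capacity, this dependence lets them multiply large numbers. We first describe a class of integer programs that the CAPOP can express exactly, and then carry out the reductions within this class.

### 3.1. Counter programs

A *counter* is an integer variable $y_g\in\{0,\dots,U_g\}$, where $U_g\ge1$. Let $\nu=\sum_gU_g$. The *increments* of a separable function $f(y)=\sum_gf_g(y_g)$ are the numbers $f_g(j)-f_g(j-1)$. We call $f$ *convex* if the increments of each $f_g$ are nondecreasing. Let $\|f\|$ be $|f(0)|$ plus the sum of the absolute values of all increments.

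In a *counter program*, the counters are divided into $L$ blocks. Block $l$ has a system of linear equations with integer data, an integer linear form $\tau_l$, and two rational separable functions $\varphi_l$ and $u_l$. All of these involve only the counters of that block. The program is

$$
F^*=\max\Big\{F(y)=\sum_{l=1}^L\frac{\tau_l(y)-\varphi_l(y)}{1+u_l(y)}:\ \sum_{l=1}^L\tau_l(y)\le0,\ \text{all equations hold}\Big\}. \tag{2}
$$

We require it to be feasible and to satisfy two conditions for every $l$:

- **(C1)** $\|u_l\|\le1/(4\nu)$.
- **(C2)** $\varphi_l+ru_l$ is convex whenever $|r|\le2(\|\tau_l\|+\|\varphi_l\|)$.

**Lemma 2.** *Given a counter program with $d_0$ counters, we can construct a CAPOP instance with $L$ segments, at most $d_0+L$ distinct weights and at most $(L+1)\nu$ products such that*
$$Lz^*=c+F^*/2.$$
*The construction takes time polynomial in $\nu$ and the size of the program.*

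**Proof.** Add to each block a slack counter with range $\{0,\dots,\nu\}$, together with a *cardinality equation* stating that the counters of the block sum to $\nu$. The value of $\nu$ is not updated. Write all equations as $\sum_gA_{eg}y_g=\beta_e$ for $e=1,2,\dots$, with the cardinality equations last.

Let $\Lambda$ be an integer upper bound on every $\|\tau_l\|+2\|\varphi_l\|$ and every $|\beta_e|+\sum_g|A_{eg}|U_g$. Set $Q=100L\Lambda$, so that

$$
\Lambda(1+Q+\dots+Q^{e-1})\le Q^e/(50L). \tag{3}
$$

Let $\omega_l=\sum_e\beta_eQ^e$, where the sum is over the equations of block $l$. Set $c=\sum_l\omega_l$ and $\alpha^l=1/L$.

For each counter $g$ of block $l$, put products $i=(g,j)$, $j=1,\dots,U_g$, into $N_l$. Let $\hat\tau_i$ be the coefficient of $y_g$ in $\tau_l$. Let $\hat\varphi_i$ be the $j$th increment of $\varphi_l$ in $y_g$, plus $\varphi_l(0)/\nu$. Define $\hat u_i$ from $u_l$ in the same way. Set

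$$
w_i=\hat\tau_i+\sum_eA_{eg}Q^e,\qquad v_i=\frac1\nu+2\hat u_i,\qquad p_i=\omega_l+\frac{w_i-\hat\varphi_i}{v_i}.
$$

The weight depends only on $g$. The leading terms of $w_i$ and $\omega_l$ come from the cardinality equation, so (3) gives $w_i>\Lambda$ and $\omega_l>0$. By (C1), $1/(2\nu)\le v_i\le3/(2\nu)$. Thus all weights, utilities and prices are positive. Moreover, $v(S_l)\le3$ because $|N_l|\le2\nu$.

For an assortment $S$, let $y_g$ be the number of offered products of counter $g$, and let $\delta_e=\sum_gA_{eg}y_g-\beta_e$. Substitution in (1) gives

$$
\sum_lR_l(S)-c=\sum_l\frac{\tau_l(y)-\hat\varphi(S_l)+\sum_{e\text{ in block }l}\delta_eQ^e}{1+v(S_l)}, \tag{4}
$$

and $w(S)-c=\sum_l\tau_l(y)+\sum_e\delta_eQ^e$.

Suppose first that all equations hold. Then $S$ is feasible exactly when $\sum_l\tau_l(y)\le0$. Since $|S_l|=\nu$, the $l$th term of (4) is $r/2$, where

$$
r=\frac{\tau_l(y)-\hat\varphi(S_l)}{1+\hat u(S_l)}.
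$$

This number lies in the range covered by (C2). Let $S'$ consist of the first $y_g$ products of each counter $g$. Convexity gives

$$
\hat\varphi(S'_l)+r\hat u(S'_l)\le\hat\varphi(S_l)+r\hat u(S_l)=\tau_l(y)-r,
$$

so the corresponding ratio for $S'_l$ is at least $r$. Also, $\hat\varphi(S'_l)=\varphi_l(y)$ and $\hat u(S'_l)=u_l(y)$. Hence the maximum of (4) over feasible assortments that satisfy all equations is $F^*/2$, which is at least $-L\Lambda$.

Now let $S$ be feasible, and let $e$ be the last equation that it violates. By (3), feasibility forces $\delta_e\le-1$. The numerator in (4) of the block containing $e$ is then at most $-Q^e/2$. Every other numerator has absolute value at most $Q^e/(50L)$. Thus (4) is at most $-Q^e/8+Q^e/50<-L\Lambda$, and $S$ is not optimal. ∎

### 3.2. Testing a sum

An instance of *$k$-SUM* consists of $k$ lists $h_0,\dots,h_{k-1}:\{0,\dots,q\}\to\mathbb Z$, where $k\ge2$ and $q\ge1$. It asks whether $\sum_ih_i(x_i)=0$ for some $x_0,\dots,x_{k-1}$. This problem is W[1]-hard in $k$ [1,5]. The version that selects $k$ distinct entries of one list reduces to ours, since $k-1$ further lists of gaps can force the selected indices to increase.

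Add a variable $x_k\in\{0,\dots,kq^2\}$, let $\mu=1+4\sum_i\max|h_i|$, and define

$$
G(x)=\sum_{i<k}x_i^2-x_k,\qquad H(x)=\sum_{i<k}h_i(x_i)+\mu G(x).
$$

Then $H(x)=0$ if and only if $G(x)=0$ and $\sum_ih_i(x_i)=0$. The instance is therefore solvable exactly when $H$ has a zero. The function $H$ is linear in $x_k$, and its second differences in the other variables lie between $\mu$ and $3\mu$. In particular, $H$ is convex.

Both of our reductions test for a zero of $H$ with the same two blocks. Let $t(x)$ be an integer linear form that is injective on the range of $x$. Blocks 1 and 2 contain copies $x^{(1)}$ and $x^{(2)}$ of $x$, and we write $t_l=t(x^{(l)})$. For small $\rho,\varepsilon>0$, set

$$
\begin{aligned}
\tau_1&=t_1,&\varphi_1&=\Psi-\rho H(x^{(1)}),&u_1&=-\varepsilon\big(t_1-\rho H(x^{(1)})\big),\\
\tau_2&=-t_2,&\varphi_2&=\rho H(x^{(2)}),&u_2&=0.
\end{aligned} \tag{5}
$$

Here $\Psi$ is a separable convex function on block 1 whose second differences in $x^{(1)}_0,\dots,x^{(1)}_{k-1}$ are at least $6\rho\mu$. Block 2 satisfies (C2). For block 1, the function

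$$
\varphi_1+ru_1=\Psi-\rho(1-r\varepsilon)H-r\varepsilon t_1
$$

is convex whenever $|r|\varepsilon\le1$. When $x^{(1)}=x^{(2)}=x$, the two blocks contribute

$$
\frac{t+\rho H-\Psi}{1+u_1}-(t+\rho H)=\frac{\varepsilon(t^2-\rho^2H^2)-\Psi}{1+u_1} \tag{6}
$$

to $F$. The term in $H^2$ is the desired test. It remains to cancel $t^2$. We cannot simply use a counter for $t$, because its range would require about $q^k$ or more products.

In what follows, $K\ge2$ is an integer, and $O_K(\eta)$ denotes a quantity of absolute value at most $K^C\eta$ for an absolute constant $C$.

### 3.3. Two segments

With two segments, we cancel $t^2$ by writing it as a sum of convex functions of a few small counters. Squaring a number with widely separated digits is an idea of Pardalos and Vavasis [13]. To keep the number of counters low, we combine it with multiplication by interpolation [15] and a dyadic tiling of the kind used in on-line multiplication [8].

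**Lemma 3.** *Let $\kappa\ge2$ be a power of two and let $U\ge1$ be an integer. There are an integer $B>U$, a family of $O(\kappa\log\kappa)$ integer linear forms $\ell_g$, and convex functions $f_g$ such that*

$$
\Big(\sum_{i=0}^{\kappa-1}B^ix_i\Big)^2=\sum_{i=0}^{\kappa-1}x_i^2+\sum_gf_g(\ell_g(x))\qquad\text{for all }x\in\{0,\dots,U\}^\kappa.
$$

*Both $B$ and the coefficients of the forms are at most $2^{\mathrm{poly}(\kappa)}U$ in absolute value. The representation can be computed in time polynomial in $\kappa$ and $\log U$, and the $f_g$ can be evaluated in polynomial time.*

**Proof.** Set $C_0=\kappa(2\kappa)^\kappa$, $C_1=2\kappa C_0^2$, $Z=C_0U$ and $B=2\kappa^2ZC_1+1$.

We first partition the index pairs $(i,j)$ with $i>j$ into square tiles $\mathcal I\times\mathcal J$. A pair with $i=j+1$ is a tile by itself. For any other pair, take the largest power of two $s$ with $\lfloor i/s\rfloor-\lfloor j/s\rfloor\ge2$. Let $\mathcal I$ and $\mathcal J$ be the dyadic intervals of length $s$ that contain $i$ and $j$. All pairs in $\mathcal I\times\mathcal J$ receive this same tile.

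By maximality, $\lfloor i/s\rfloor-\lfloor j/s\rfloor$ is 2 or 3. Hence at most $3\kappa/s$ tiles have side $s$, and the sides of all tiles sum to $O(\kappa\log\kappa)$. Every tile satisfies

$$
\max\mathcal I+\max\mathcal J\le2\min\mathcal I-1. \tag{7}
$$

Fix a tile of side $s$. For $z=0,\dots,2s-2$, define

$$
X_z=\sum_{i\in\mathcal I}z^{\,i-\min\mathcal I}x_i,\qquad Y_z=\sum_{j\in\mathcal J}z^{\,j-\min\mathcal J}x_j,
$$

with $0^0=1$. The coefficients of each form are nonnegative and sum to at most $C_0$, so $0\le X_z,Y_z\le Z$. As a polynomial in $z$, the product $X_zY_z$ has degree at most $2s-2$. Evaluating it at $B$ by Lagrange interpolation gives

$$
\sum_{(i,j)\in\mathcal I\times\mathcal J}B^{i+j}x_ix_j=\sum_{z=0}^{2s-2}\gamma_zX_zY_z
$$

for rational constants $\gamma_z$. Each Lagrange basis polynomial has absolute value at most $B^{2s-2}$ at $B$. Thus (7) gives $|\gamma_z|\le\beta$, where $\beta=B^{2\min\mathcal I-1}$.

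The function $\psi(y)=\max_{a\in\mathbb Z}(2ay-2Za^2)$ is convex. For integers $X$ and $Y$ with $|Y|\le Z$, we have

$$
\psi(2ZX+Y)=2ZX^2+2XY.
$$

Indeed, $a=X+j$ yields the right-hand side plus $2jY-2Zj^2$, which is nonpositive and vanishes at $j=0$. With $W=C_1\sum_{i\in\mathcal I}x_i^2-\sum_zX_z^2$, it follows that

$$
\begin{aligned}
2\sum_z\gamma_zX_zY_z={}&\sum_z|\gamma_z|\,\psi\big(2ZX_z+\operatorname{sgn}(\gamma_z)Y_z\big)+2Z\sum_z(\beta-|\gamma_z|)X_z^2\\
&+2Z\beta W-2Z\beta C_1\sum_{i\in\mathcal I}x_i^2.
\end{aligned} \tag{8}
$$

Since $X_z^2\le C_0^2\sum_{i\in\mathcal I}x_i^2$, the quadratic form $W$ is positive definite. Gaussian elimination writes it as a positive rational combination of $s$ squares of integer linear forms, using numbers with $\mathrm{poly}(\kappa)$ bits. Apart from its last term, (8) is therefore a sum of at most $5s$ convex functions of linear forms.

Finally, sum (8) over all tiles, add the diagonal terms $B^{2i}x_i^2$, and set aside $\sum_ix_i^2$. Collect the remaining diagonal terms together with the last terms of (8). The resulting coefficient of $x_0^2$ is zero, because $0$ belongs to no interval $\mathcal I$. For $i\ge1$, the coefficient of $x_i^2$ is at least

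$$
B^{2i}-1-2\kappa^2ZC_1B^{2i-1}=B^{2i-1}-1\ge0.
$$

These terms are therefore convex as well. ∎

**Theorem 1.** *$k$-SUM reduces to the CAPOP under the MNLD model with two segments, one price level, $O(k\log k)$ distinct weights and at most $2^{\mathrm{poly}(k)}q^4$ products. The reduction takes time $2^{\mathrm{poly}(k)}$ times a polynomial in the input length. In particular, the two-segment problem is W[1]-hard in $d$.*

**Proof.** Apply Lemma 3 with $U=kq^2$ and the least power of two $\kappa\ge k+1$, fixing the surplus variables at zero. Use (5) with $t(x)=\sum_{i\le k}B^ix_i$.

For each form $\ell_g$, choose a positive integer $T_g\le2^{\mathrm{poly}(k)}q^4$ that bounds $|\ell_g(x)|$. Add to block 1 a counter $y_g\in\{0,\dots,2T_g\}$ and the equation $y_g=T_g+\ell_g(x^{(1)})$. The function

$$
\Phi=\sum_{i\le k}\big(x_i^{(1)}\big)^2+\sum_gf_g(y_g-T_g)
$$

is separable and convex, and it equals $t_1^2$ whenever the equations hold. Set $\Psi=\varepsilon\Phi$ and $\rho=\varepsilon/(3\mu)$, so that $\Psi$ has the required second differences.

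Let $K$ bound $\nu$, $\|t\|$, $\|H\|$ and $\|\Phi\|$, and let $1/\varepsilon$ be a sufficiently large fixed power of $K$. Then (C1) and (C2) hold, because $\|u_1\|=O_K(\varepsilon)$ and the range of $r$ in (C2) is $O_K(1)$. Any choice with $x^{(1)}=x^{(2)}$ extends to a feasible solution.

Feasibility requires $t_1\le t_2$, and $F=t_1-t_2+O_K(\varepsilon)$. If $t_1<t_2$, then $F<0$. If $t_1=t_2$, the two copies agree, and (6) gives

$$
F=-\frac{\varepsilon\rho^2H(x)^2}{1+u_1}.
$$

Hence $F^*\ge0$ if and only if $H$ has a zero. Lemma 2 completes the reduction. ∎

### 3.4. Five segments

To remove the factor $\log k$, we let the retailer choose the digits of a number $s$ and use three more segments to enforce $s=t^2$. Their revenues cancel to low order and leave a negative multiple of $(s-t^2)^2$.

Let $\theta=8K$, and define the following constants.

| $l$ | $a_l$ | $b_l$ | $\theta_l$ |
|---|---|---|---|
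| 3 | $(\theta^2+1)(\theta+2)(2\theta-1)$ | $2\theta$ | $\theta$ |
| 4 | $-2(2\theta-1)$ | $2\theta+\theta^2$ | $0$ |
| 5 | $-2\theta^3(\theta+2)$ | $2\theta-1$ | $0$ |

For a large integer $D$ and $l=3,4,5$, set

$$
\tau_l(t,s)=a_l(D^3t-\theta_lD^2s),\qquad u_l(t,s)=-b_l\Big(\frac tD+\frac{\theta_ls}{D^2}\Big),\qquad\varphi_l=0. \tag{9}
$$

**Lemma 4.** *Let $D$ be at least a sufficiently large fixed power of $K$. Let $t_2,\dots,t_5,s_2,s_3\in\{0,\dots,K\}$, put $s_4=s_5=0$, and let $\Delta$ be an integer with $|\Delta|\le K$. Suppose that*

$$
E_0=\Delta+\sum_{l=3}^5\big(\tau_l(t_l,s_l)-\tau_l(t_2,s_2)\big)\le0,
$$

*and define*

$$
E=\Delta+\sum_{l=3}^5\Big(\frac{\tau_l(t_l,s_l)}{1+u_l(t_l,s_l)}-\tau_l(t_2,s_2)\Big).
$$

*Then $E=O_K(1/D)$ if*

$$
\Delta=0,\qquad t_2=t_3=t_4=t_5,\qquad s_2=s_3=t_2^2, \tag{10}
$$

*and $E\le-1+O_K(1/D)$ otherwise.*

**Proof.** For $0\le t,s\le K$, expanding the geometric series gives

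$$
\begin{aligned}
\frac{\tau_l}{1+u_l}-\tau_l&=\frac{a_lb_l(D^2t^2-\theta_l^2s^2)}{1-b_l(t/D+\theta_ls/D^2)}\\
&=a_lb_l\big(D^2t^2+Db_lt^3+b_l^2t^4+b_l\theta_lst^2-\theta_l^2s^2\big)+O_K(1/D).
\end{aligned} \tag{11}
$$

Put $\delta_l=t_l-t_2$. Then

$$
E_0=D^3\sum_{l=3}^5a_l\delta_l-D^2a_3\theta(s_3-s_2)+\Delta.
$$

If the integer $\sum_la_l\delta_l$ is nonzero, it must be negative, because $E_0\le0$. In this case $E\le-D^3+O_K(D^2)\le-1$, and (10) fails.

Otherwise,

$$
0=\sum_{l=3}^5a_l\delta_l=2(\delta_3-\delta_5)\theta^4+(3\delta_3-4\delta_5)\theta^3+(3\delta_3-4\delta_4)\theta+2(\delta_4-\delta_3).
$$

The coefficients are integers of absolute value at most $7K<\theta$, so they all vanish. It follows that $\delta_3=\delta_4=\delta_5=0$.

With $P=2\theta(\theta+2)(2\theta-1)$, we have $(a_3b_3,a_4b_4,a_5b_5)=P\cdot(\theta^2+1,-1,-\theta^2)$. Since $b_l-2\theta$ takes the values $0,\theta^2,-1$, we obtain

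$$
\sum_la_lb_l=0,\qquad\sum_la_lb_l^2=0,\qquad\sum_la_lb_l^3=-P\theta^2(\theta^2+1).
$$

Summing (11) therefore yields

$$
E=E_0-P\theta^2(\theta^2+1)(s_3-t_2^2)^2+O_K(1/D).
$$

The first two terms are nonpositive integers. As $|\Delta|<D^2$, they both vanish exactly when (10) holds. ∎

**Theorem 2.** *$k$-SUM reduces in polynomial time to the CAPOP under the MNLD model with five segments, one price level, at most $13k+12$ distinct weights and $O(k^4q^4)$ products.*

**Proof.** Let $B=(2k+1)(kq^2)^2+1$ and

$$
t(x)=\sum_{i<k}x_i\big(B^i+B^{2k-1-i}\big)+x_kB^{2k}.
$$

This form is injective, and squaring it in base $B$ produces no carries. Hence $t(x)^2$ has at most $4k+1$ digits, and its digit in position $2k-1$ is $2\sum_{i<k}x_i^2$.

Each of the five blocks contains a copy $x^{(l)}$ of $x$, and $t_l=t(x^{(l)})$. Blocks 2 and 3 also contain counters $\sigma^{(l)}_0,\dots,\sigma^{(l)}_{4k}\in\{0,\dots,B-1\}$, and we write $s_l=\sum_j\sigma_j^{(l)}B^j$. The only equation is

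$$
\sigma^{(2)}_{2k-1}=2x_k^{(2)}. \tag{12}
$$

There are $5(k+1)+2(4k+1)=13k+7$ counters, and $\nu=O(k^4q^4)$.

Let $K$ bound $\nu$, $\|t\|$, $\|s_2\|$, $\|H\|$ and $\mu\|G\|$. Define block 1 by (5) with $\Psi=3\rho\mu G(x^{(1)})$. Define blocks 3, 4 and 5 by (9), evaluated at their own counters. For block 2, set

$$
\tau_2=-t_2-\sum_{l=3}^5\tau_l(t_2,s_2),\qquad\varphi_2=\rho H(x^{(2)})+\varepsilon s_2,\qquad u_2=0.
$$

Choose $1/\rho$, $1/\varepsilon$ and $D$, in this order, as sufficiently large fixed powers of $K$. Then (C1) holds. Condition (C2) holds for blocks 1 and 2 by Section 3.2, and for the other blocks because their functions are linear. The zero vector is feasible.

With $\Delta=t_1-t_2$, the inequality in (2) is $E_0\le0$. Moreover, $F=E+J$, where

$$
J=\frac{\tau_1-\varphi_1}{1+u_1}-\tau_1-\varphi_2=O_K(\rho).
$$

By Lemma 4, every feasible solution that violates (10) has $F\le-1/2$.

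Suppose that a feasible solution satisfies (10). Then all copies equal one vector $x$, and the $\sigma^{(2)}_j$ are the digits of $t(x)^2$. Equation (12) gives $G(x)=0$, and hence $\Psi=0$. By (6),

$$
F=\frac{\varepsilon(t^2-\rho^2H^2)}{1+u_1}-\varepsilon t^2+O_K(1/D)=-\varepsilon\rho^2H(x)^2+O_K(\varepsilon^2+1/D).
$$

Our choice of parameters makes the error smaller than $\varepsilon\rho^2/4$ in absolute value. Conversely, every $x$ with $G(x)=0$ extends to a feasible solution that satisfies (10). Since $H$ is integer-valued, $F^*\ge-\varepsilon\rho^2/2$ if and only if $H$ has a zero. Lemma 2 completes the reduction. ∎

### 3.5. Consequences for exact algorithms

In Theorems 1 and 2, every number in the constructed instance has $\mathrm{poly}(k,\log q,\log\mu)$ bits. This allows us to turn the reductions into lower bounds on the exponent. By *weak ETH* we mean the hypothesis that, for every $\delta>0$, 3-SAT formulas with $n_0$ variables and clauses in total cannot be decided in time $O(2^{n_0^{1-\delta}})$; see [12].

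**Corollary 1.** *Consider the CAPOP under the MNLD model with one price level.*

*(a) Suppose that, for some function $f$, it can be solved in time $f(d)|I|^{o(d)}$ with five segments, or in time $f(d)|I|^{o(d/\log d)}$ with two segments. Then, for every $\delta>0$, Subset Sum with $n_0$ items can be solved in time $2^{\delta n_0}$ times a polynomial in the input length.*

*(b) Under weak ETH, there is no $\delta\in(0,1)$ for which the two-segment problem can be solved in time $2^{\mathrm{poly}(d)}|I|^{O(d^{1-\delta})}$.*

**Proof.** Split the items of a Subset Sum instance into $k$ nearly equal groups. List the subset sums of each group, repeating entries to equalize the lengths, and subtract the target from the first list. This gives a $k$-SUM instance with $q<2^{\lceil n_0/k\rceil}$.

(a) For fixed $k$, either reduction gives an instance whose length is at most $2^{4n_0/k}$ times a polynomial in the input length. The assumed algorithm runs with exponent $o(k)$ on this instance. It suffices to take $k$ large in terms of $\delta$.

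(b) The textbook reduction turns a formula of size $n_0$ into a Subset Sum instance with $O(n_0)$ items of $O(n_0)$ bits; see [6, proof of Lemma 3]. Take $k=\lceil n_0^\gamma\rceil$, where $\gamma\in(0,1/2)$ is small enough that all factors $2^{\mathrm{poly}(k)}$ are $2^{O(\sqrt{n_0})}$. Theorem 1 gives $|I|=2^{O(n_0/k)}$. The total running time is then $2^{O(n_0^{1-\gamma\delta}\log n_0)}$, contrary to weak ETH. ∎

Lemma 1 gives a polynomial algorithm for fixed $d$ because the products are listed individually. Lemma 4 shows that this convention matters.

**Theorem 3.** *Suppose that products with the same segment, weight, price and utility are listed once, with their multiplicity in binary. Then the CAPOP under the MNLD model is NP-hard with four segments, one price level and at most eleven distinct products.*

**Proof.** Manders and Adleman [11] prove that it is NP-complete to decide, for integers $0\le a<b$ and $T\ge1$, whether $t^2\equiv a\pmod b$ has a solution with $0\le t\le T$.

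Let $K=T^2+b+1$, and use four blocks numbered 2 to 5. Block 2 has counters $t_2\in\{0,\dots,T\}$ and $s_2,y\in\{0,\dots,K\}$, and the equation $s_2-by=a$. Its functions are $\tau_2=-\sum_{l=3}^5\tau_l(t_2,s_2)$ and $\varphi_2=u_2=0$. The other blocks are given by (9), with counters $t_3,s_3,t_4,t_5\in\{0,\dots,K\}$.

Setting $s_2=s_3=a$ and all other counters to zero is feasible. If $D$ is a sufficiently large fixed power of $K$, then (C1) and (C2) hold. Lemma 4 with $\Delta=0$ shows that $F^*\ge-1/2$ exactly when the congruence has a solution in the given range.

All functions in this program are linear. In Lemma 2, the products of each counter are therefore identical, and their common data can be computed in time polynomial in $\log K$. There are seven counters and four slack counters. ∎

## 4. Concluding remarks

With products listed individually, the exact result of [3] extends to every fixed number of distinct weights. Unless FPT = W[1], the degree of the polynomial must grow with that number as soon as two segments share the capacity. With five segments, sublinear growth would give a subexponential algorithm for Subset Sum.

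Our instances have large numbers and small revenue gaps, so they do not limit approximation schemes. For two, three or four segments, a factor $\log d$ remains between the exponent in Lemma 1 and our conditional lower bound. We leave this gap open.
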